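# The Price of Waiting in Timely Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source that selects an edge node for data freshness should judge each node by the age of information (AoI) it attains under its best waiting rule. Zhou, Tan and Zhang introduced age-optimal best arm identification (BAI) over restless Markov nodes for the zero-wait rule with deterministic emissions. They left optimal waiting and hidden congestion open. We treat both, for arbitrary transition matrices. Consider $K$ nodes with $S$ congestion levels, mixing time $T$ and delays in $[1,M]$, where $M>4/3$. When delays reveal the congestion level, finding an $\varepsilon$-optimal node with confidence $1-\delta$ takes
$$\Theta\Big(\frac{(K+T)\log(1/\delta)}{\varepsilon^2}+\frac{KS}{\varepsilon\log S}\Big)$$
samples, provided $\delta\le1/K$ and $T\log^3(1/\varepsilon\delta)\le S^{0.9}$. The second term is the price of waiting. It does not depend on the mixing time, and it disappears when $M\le4/3$. When congestion is hidden, the price rises to $KS^2/\varepsilon$, up to logarithmic factors. The main tool is an estimator that evaluates the optimal AoI from one Markov trajectory, even if most states are never visited.

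## I. Introduction

### A. Background and Motivations

An edge node shared with other users delays status updates by an amount that follows its congestion. Zhou, Tan and Zhang [1] model such nodes as restless Markov arms and ask how quickly a source can find the one with the smallest AoI. Their source sends a new update as soon as the previous one is delivered. They name two directions for future work: optimal waiting and stochastic emissions.

Waiting can change the answer by an arbitrarily large factor. Suppose that a node has independent delays, equal to $M$ with probability $1/M$ and to $1$ otherwise. Its zero-wait age is at least $M/4$, so it loses to a node with constant delay $M/7$, whose age is $3M/14$. Spacing its updates at least $\sqrt M$ apart brings its age down to at most $\sqrt M+2$.

Waiting also changes the statistical problem. The zero-wait age is a ratio of two expectations. The optimal age depends on how well the next delay can be predicted from the past, and the predictor is unknown.

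**Key Question.** *How many samples are needed to identify the best restless node when each node is judged by its best waiting rule?*

### B. Contributions

- *Observed Congestion:* We determine the minimax sample complexity up to constants, jointly in $K,S,T,\varepsilon,\delta$, in the range given in the abstract. Waiting costs $S/(\varepsilon\log S)$ samples per node. This is smaller, by a factor of order at least $\log S$, than the cost of learning a node's waiting rule.
- *Burst Estimator:* Visits to a state arrive in bursts, whose unknown lengths are correlated with the observations. We reduce the plug-in bias by a factor $\log S$, uniformly over the law of the bursts. This removes the mixing time from the price of waiting.
- *Hidden Congestion:* The price is at least $S^2/\varepsilon$ per node. We give an algorithm whose leading term in $S$ is $S^2\log(1/\varepsilon)/\varepsilon$ per node. For fixed $K,T,\varepsilon,\delta$, the complexity is therefore $\Theta(S^2)$.
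- *Sharp Threshold:* The complexity is independent of $S$ if and only if the delay ratio $M$ is at most $4/3$.

## II. Related Work

### A. Age of Information

The benefit of waiting was discovered in [2], [3], and [3] finds the optimal rule for known Markov delays. Tang et al. [4] learn the rule for one channel with independent delays. *These works do not give the cost of comparing unknown Markov nodes.*

### B. Restless Multi-Armed Bandit

BAI for the stationary mean is studied in [5] for rested arms and in [6], [7] for restless arms, as $\delta\to0$. The closest work is [1]. Its zero-wait bound charges each node the inverse of its smallest stationary probability plus a hitting time, divided by the squared gap. *All of these results concern known matrices or one-parameter families, and none allows waiting.*

### C. Estimating Functionals

The rate $S/\log S$ for independent samples is due to Valiant and Valiant [8]. We use the polynomial approximation and moment matching methods of [9], [10], in the spirit of data amplification [11]. Kong, Valiant and Brunskill [12] showed for linear contextual bandits that an optimal value can be cheaper to learn than an optimal policy. Han et al. [13] estimate the entropy rate of a reversible chain from order $S^2/\log S$ samples, using concentration of the visit counts. *Our trajectories can be shorter than $S$, so these counts do not concentrate.*

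For hidden Markov models, we borrow the $\log S$ bound on memory and the link between compression and prediction from [14], [15]. Parities were embedded in such models in [14]–[16] to prove computational hardness, and we use them for a statistical bound. A linear lower bound for entropy rate estimation appears in [17].

## III. System Model

### A. Restless Edge Node Model

Fix $M>1$ and a known set $\mathcal Y\subset[1,M]$ of $S$ delay values. Node $a\in[K]$ carries a stationary Markov chain $(X_{a,n})_{n\in\mathbb Z}$ on $[S]$, with unknown transition matrix $P_a$ and stationary law $\mu_a$. The nodes are independent. We assume only that, for a known integer $T$,
$$\max_s\|P_a^T(s,\cdot)-\mu_a\|_{\rm TV}\le1/4. \tag{1}$$
After $t$ steps the distance is then at most $2^{-\lfloor t/T\rfloor}$. As in [1], the index $n$ counts updates, and every chain moves at every update.

If update $n$ is sent to node $a$, the source sees its delay $Y_{a,n}\in\mathcal Y$. We consider two models.

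- *Observed model:* $Y_{a,n}=f(X_{a,n})$ for a known bijection $f$.
- *Hidden model:* given the chain, the delays are drawn independently from an unknown emission kernel evaluated at $X_{a,n}$.

Throughout, $c,C,S_0,\varepsilon_0$ are positive constants that depend only on $M$. The values of $c$ and $C$ may change between occurrences.

### B. Time-Average Age

Suppose that the source commits to one node, whose index we drop. A waiting rule chooses the time $V_i\ge Y_i$ between updates $i$ and $i+1$ as a possibly randomized function of $Y_1,\dots,Y_i$. Its average age is [3]
$$\limsup_{n\to\infty}\frac{\sum_{i\le n}\mathbb E[V_i^2/2+V_iY_{i+1}]}{\sum_{i\le n}\mathbb E[V_i]}.$$
The zero-wait rule is $V_i=Y_i$. Let $\gamma_a$ be the infimum of the age of node $a$ over all rules.

### C. Problem Formulation

We apply Dinkelbach's transformation [18], as in [1], [3]. For $\gamma\in I=[3/2,3M/2]$, define
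$$\phi_\gamma(y,m)=\min_{v\ge y}\Big\{\frac{v^2}{2}+v(m-\gamma)\Big\},\qquad J(\gamma)=\mathbb E\,\phi_\gamma\big(Y_0,\mathbb E[Y_1\mid Y_{-\infty}^0]\big).$$
The minimizer is $v=\max\{y,\gamma-m\}$, which also equals $\partial_m\phi_\gamma$. Hence $\phi_\gamma$ is concave in $m$, with a $1$-Lipschitz derivative.

**Lemma 1.** *The optimal age is the unique zero of $J$ in $I$. For $\gamma<\gamma'$ in $I$,*
$$\gamma'-\gamma\le J(\gamma)-J(\gamma')\le2M(\gamma'-\gamma). \tag{2}$$
*If all delays lie in $[1,4/3]$, the zero-wait rule is optimal.*

*Proof.* The minimizers lie in $[1,2M]$, which gives (2). Also $J(3/2)\ge0\ge J(3M/2)$, so there is a unique zero $\gamma$.

Conditioning on the infinite past shows that every rule has $\mathbb E[V_i^2/2+V_i(Y_{i+1}-\gamma)]\ge J(\gamma)=0$. For the rule $V_i=\max\{Y_i,\gamma-\mathbb E[Y_{i+1}\mid Y_1^i]\}$, this expectation tends to $0$ by martingale convergence. So $\gamma$ is the optimal age.

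Finally, if the delays are at most $4/3$, then $\gamma\le2$ and $\gamma-m\le1\le y$. ∎

## IV. Best Arm Identification

A BAI policy selects one node per update, stops after $\tau$ updates and returns a node $\hat a$. Every update counts as a sample, even if the policy discards it. The policy is *$(\varepsilon,\delta)$-correct* if on every instance
$$\mathbb P\big(\gamma_{\hat a}>\min_a\gamma_a+\varepsilon\big)\le\delta .$$
Let $N_{\rm obs}$ and $N_{\rm hid}$ be the infimum, over such policies, of the worst-case value of $\mathbb E[\tau]$ in the two models. Let $N_{\rm zw}$ be the same quantity, in either model, when nodes are ranked by their zero-wait ages.

We assume from now on that $K\ge2$, $S\ge S_0$, $\varepsilon\le\varepsilon_0$ and $\delta\le\min\{1/K,1/10\}$. We write $L=\log(1/\delta)$.

## V. Age-Optimal BAI Algorithm

### A. Dinkelbach Update

The algorithm keeps, for each node, an interval containing $\gamma_a$. It starts from $I$. In stage $i=0,\dots,r-1$, the intervals have length $\ell_i=(3/4)^i|I|$, and $r$ is the first index with $\ell_r\le\varepsilon$. Put
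$$\eta_i=\min\{\ell_i/4,1/2\},\qquad\alpha_i=\delta2^{i-r-1}/K.$$
Stage $i$ has three steps.

1. Discard $T\lceil\log_2(1/\alpha_i)\rceil$ samples. Given the past, each node is now within total variation $\alpha_i$ of stationarity.
2. For each node, estimate $J$ at the midpoint of its interval, with accuracy $\eta_i$ and failure probability $\alpha_i$.
3. Keep the upper three quarters of the interval if the estimate is nonnegative, and the lower three quarters otherwise.

By (2), an accurate estimate keeps $\gamma_a$ inside the interval. The total failure probability is at most $2K\sum_i\alpha_i\le\delta$. Returning the node with the smallest final midpoint is therefore $(\varepsilon,\delta)$-correct.

It remains to estimate $J(\gamma)$ for a fixed $\gamma$ and a stationary node, with accuracy $\eta\le1/2$ and failure probability $\alpha\le1/4$.

### B. Burst Sampling for Observed Congestion

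A *round* consists of $2K$ updates and selects each node twice in a row. For a given node, round $t$ records the state $X_t$ at the first selection and the delay $B_t$ at the second. We call $B_t$ the *mark*. With $m_s=\mathbb E[B_t\mid X_t=s]$ and $\phi_s=\phi_\gamma(f(s),\cdot)$,
$$J(\gamma)=\sum_s\mu(s)\phi_s(m_s).$$

Given a size $n$, we draw a Poisson number of *blocks* of consecutive rounds, with mean $n/w$. Their lengths are independent geometric variables on $\{1,2,\dots\}$ with mean $w$. We discard $w$ rounds between blocks. The marks that one block collects at state $s$ form a *burst* at $s$. Bursts have the following structure.

**Definition 1.** Let $(B_i,F_i)$ be i.i.d. pairs, where $B_i\in[1,M]$ has mean $m$ and the flag $F_i\in\{0,1\}$ has mean $\rho>0$. The two coordinates may be dependent. A *burst* is distributed as $(B_1,\dots,B_N)$, where $N$ is the first index with $F_N=1$.

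**Lemma 2 (Burst Estimator).** *Let $\phi:\mathbb R\to\mathbb R$ have a $1$-Lipschitz derivative, and let $d$ be a power of two. Consider $k\sim{\rm Poi}(\lambda)$ independent bursts. Let $G$ be the sum of*
$$g(B)=\phi(m)+\phi'(m)(B-m)$$
*over all their marks. There is a statistic $\hat G$, depending only on the bursts, $\phi$, $d$ and $M$, such that $R=\hat G-G$ satisfies*
$$|\mathbb ER|\le C/d,\qquad\mathbb E\exp\big(|R|/e^{Cd}\big)\le2 .$$
*The constant is uniform in $\lambda$ and in the law of $(B_i,F_i)$.*

*Proof.* See Appendix A. ∎

Let $d$ be the largest power of two with $e^{Cd}\le S^{0.01}$, so that $d\asymp\log S$. We apply Lemma 2 at every state and output
$$\hat J=\frac1{N_{\rm tot}}\sum_s\hat G_s,$$
where $N_{\rm tot}$ is the total length of the blocks. We output $0$ if there are no blocks or if the schedule exceeds $4n$ rounds.

**Proposition 1.** *Let $L_1=\log(S/\eta\alpha)$ and suppose that $TL_1^3\le S^{0.92}$. Take $w=\lceil CTL_1\rceil$ and*
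$$n=C\Big(\frac{\lceil T/K\rceil\log(1/\alpha)}{\eta^2}+\frac S{\eta\log S}\Big).$$
*Then $|\hat J-J(\gamma)|\le\eta$ with probability at least $1-\alpha$.*

*Proof.* See Appendix B. ∎

### C. Mixture Prediction for Hidden Congestion

Here each node is selected $n+1$ times in a row. Consider all models obtained by rounding the entries of a transition matrix and an emission matrix up to multiples of $\eta'/S$, and then normalizing the rows. Here $\eta'=c\eta$. Let $Q$ be the uniform mixture of these models, each started from the uniform law. Put $\hat m_t=\mathbb E_Q[Y_{t+1}\mid Y_1^t]$ and $v_t=\max\{Y_t,\gamma-\hat m_t\}$, and output
$$\hat J=\frac1n\sum_{t=1}^n\Big[\frac{v_t^2}2+v_t(Y_{t+1}-\gamma)\Big]. \tag{3}$$

**Proposition 2.** *If*
$$n\ge C\Big(\frac{(T+\log S)\log(1/\alpha)}{\eta^2}+\frac{S^2\log(1/\eta)}\eta\Big),$$
*then $|\hat J-J(\gamma)|\le\eta$ with probability at least $1-\alpha$.*

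*Proof.* See Appendix C. ∎

## VI. Upper Bound on the Sample Complexity

We use the following consequence of Paulin's bounded differences inequality [19].

> **(H)** Along a stationary chain that satisfies (1) with $T'$ in place of $T$, a centered sum of $N$ values of a function bounded by $C$ is sub-Gaussian with variance proxy $CT'N$.

The pairs of states and delays that a node produces in successive rounds form such a chain with $T'=\lceil T/K\rceil$, because $2KT'-1\ge T$.

**Theorem 1 (Sample Complexity).** *For every delay set $\mathcal Y$:*

*(a)* $\displaystyle N_{\rm zw}\le C\,\frac{(K+T)L}{\varepsilon^2}$.

*(b) If $T\log^3(1/\varepsilon\delta)\le S^{0.9}$, then* $\displaystyle N_{\rm obs}\le C\Big(\frac{(K+T)L}{\varepsilon^2}+\frac{KS}{\varepsilon\log S}\Big)$.

*(c)* $\displaystyle N_{\rm hid}\le CK\Big(\frac{(T+\log S)L}{\varepsilon^2}+\frac{S^2\log(1/\varepsilon)}\varepsilon\Big)$.

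*Proof.* Run the Dinkelbach update. We have $\log(1/\alpha_i)\le C(L+r-i)$ and $\eta_i\ge c\varepsilon(4/3)^{r-i}$. Hence
$$\sum_i\frac{\log(1/\alpha_i)}{\eta_i^2}\le\frac{CL}{\varepsilon^2},\qquad\sum_i\frac1{\eta_i}\le\frac C\varepsilon .$$
The samples discarded in step 1 number at most $CTL/\varepsilon^2$.

For (b), use Proposition 1, which serves all nodes with $8Kn$ samples, and note that $K\lceil T/K\rceil\le K+T$. Its hypothesis holds for $S\ge S_0$ because $L_1\le\log S+C\log(1/\varepsilon\delta)$.

For (c), use Proposition 2 on each node in turn.

For (a), replace $J$ by $\mathbb E[Y_0^2/2+Y_0Y_1-\gamma Y_0]$, which also satisfies (2). Estimate it by an average over rounds and apply (H). ∎

Part (a) uses standard tools and serves as a baseline. Successive elimination [20] turns part (b) into a gap-dependent bound for exact identification, which is the setting of [1].

**Corollary 1.** *In the observed model, suppose that the best node is unique. Let $\Lambda_a$ be the age gap of node $a$, capped at $1/4$, and assign the smallest gap $\Lambda$ to the best node. There is a policy, which does not know the gaps, with the following property. If $T\log^3(1/\Lambda\delta)\le S^{0.9}$, then with probability at least $1-\delta$ it returns the best node and*
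$$\tau\le C\Big(\frac T{\Lambda^2}+\sum_a\frac1{\Lambda_a^2}\Big)\log\frac{\log(1/\Lambda)}\delta+\frac{CS}{\log S}\sum_a\frac1{\Lambda_a}.$$

*Proof.* In epoch $j$, run the Dinkelbach update on the $K_j$ surviving nodes, with accuracy $2^{-j}$ and failure probability $\delta/2j^2$. Remove each node whose estimate exceeds the smallest one by more than $2^{1-j}$. If all estimates are accurate, the best node survives, and any other node $a$ is gone once $2^{2-j}<\Lambda_a$. Epoch $j$ costs $C[(K_j+T)4^j\log(j/\delta)+K_jS2^j/\log S]$ samples. Summing over $j$ gives the bound. ∎

## VII. Lower Bound

**Theorem 2 (Lower Bound).** *Let $\mathcal Y$ consist of $S$ evenly spaced points from $1$ to $M$.*

*(a) Each of $N_{\rm zw},N_{\rm obs},N_{\rm hid}$ is at least $c(K+T)L/\varepsilon^2$.*

*(b) If $M>4/3$ and $T\ge2$, then $N_{\rm obs}\ge cKS/(\varepsilon\log S)$.*

*(c) If $M>4/3$ and $T\ge7$, then $N_{\rm hid}\ge cKS^2/\varepsilon$.*

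Parts (a) and (b) match Theorem 1(b), which proves the formula in the abstract. For $M\le4/3$, Lemma 1 and Theorem 1(a) give $\Theta((K+T)L/\varepsilon^2)$ in both models. So the threshold $4/3$ is exact.

### A. The Cost of Confidence

We first prove (a). Take delays $1$ and $1+h$ in $\mathcal Y$, with $c\le h\le1/3$. At each step, a node keeps its delay with probability $1-\vartheta$. Otherwise it draws a new delay, equal to $1+h$ with probability $p$. Unused states also draw a new delay. Condition (1) holds for $\vartheta=1$ and for $\vartheta=\min\{1,2/T\}$.

By Lemma 1, zero-wait is optimal, so the age is
$$\tfrac32\,\mathbb EY+\big(\tfrac32-\vartheta\big)\,{\rm Var}(Y)/\mathbb EY .$$
Its derivative in $p$ is at least $h$ on $[1/4,3/4]$.

Let $p_1=1/2-2\varepsilon/h$, and let $p_a=1/2$ for $a\ge2$. Only node $1$ is then an acceptable answer. Changing one $p_a$ to $1/2-4\varepsilon/h$ makes $a$ the only acceptable answer. By the change-of-measure inequality [21], the relative entropy between the stopped observations under the two instances is at least ${\rm kl}(\delta,1-\delta)\ge cL$.

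For $\vartheta=1$, this relative entropy is at most $C\varepsilon^2$ times the expected number of selections of $a$. Summing over $a$ gives $\mathbb E\tau\ge cKL/\varepsilon^2$.

For $\vartheta=\min\{1,2/T\}$, reveal the whole trajectory of node $a$ up to time $\tau$. By convexity, the relative entropy is at most $C\varepsilon^2(1+\vartheta\,\mathbb E\tau)$. This gives $\mathbb E\tau\ge cTL/\varepsilon^2$. ∎

### B. Information-Theoretic Lower Bound via Predictability

Let $M>4/3$ and $\beta=\min\{1/4,(3M-4)/8\}$. Let $y^0=1$, and let $y^1$ be the largest delay value in $[1,1+\beta]$. Then $h=y^1-y^0\ge\beta/2$. Fix a set $\mathcal C$ of $S'$ delay values strictly between $y^0$ and $y^1$, where $cS\le S'\le(S-3)/12$.

A *word* is a random vector $(W_1,\dots,W_\ell)\in\mathcal C^{\ell-1}\times\{y^0,y^1\}$. We will use $\ell=2$ and $\ell=7$. The *predictability* of a word law is
$$\mathcal V=\sum_{i<\ell}{\rm Var}\big(\mathbb E[W_{i+1}\mid W_1^i]\big).$$

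A word law defines a node as follows. In its default state, the node has delay $M$. From there, with probability $\kappa$, it starts an *episode*, in which its next $\ell$ delays spell a fresh word. It then returns to the default state. Unused states jump to the default state.

The default state has probability at least $1-\ell\kappa$ after $\ell$ steps from any start, and also under stationarity. So (1) holds when $T\ge\ell$ and $\ell\kappa\le1/4$.

**Lemma 3.** *Let $\Pi_0,\Pi_1$ be priors on word laws whose nodes belong to the model. Suppose that, as $S\to\infty$:*

1. *each $\mathbb EW_i$ is within $o(1)$, in probability, of a deterministic value that is the same for both priors;*
2. *under $\Pi_j$, $\mathcal V=\upsilon_j+o(1)$ in probability, where $\upsilon_j$ is deterministic and $\upsilon_1-\upsilon_0\ge c$;*
3. *the two mixture laws of $n_0$ words are within total variation $1/100+o(1)$.*

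*Then every $(\varepsilon,\delta)$-correct policy has worst-case $\mathbb E\tau\ge cKn_0/\varepsilon$.*

*Proof.* Past delays determine the position within an episode. Therefore
$$(1+\ell\kappa)J(\gamma)=\phi_\gamma\big(M,(1-\kappa)M+\kappa\mathbb EW_1\big)+\kappa\sum_{i<\ell}\mathbb E\phi_\gamma\big(W_i,\mathbb E[W_{i+1}\mid W_1^i]\big)+\kappa\,\mathbb E\phi_\gamma(W_\ell,M).$$
In particular $J(\gamma)=M(3M/2-\gamma)+O(\kappa)$. For small $\kappa$, its zero lies in $[3M/2-\beta,3M/2]$.

On this interval, $\gamma-m\ge y$ for all $y,m\in[1,1+\beta]$, so $\phi_\gamma(y,m)=-(\gamma-m)^2/2$. It follows that
$$(1+\ell\kappa)J(\gamma)=\Phi(\gamma;\mathbb EW_1,\dots,\mathbb EW_\ell)-\kappa\mathcal V/2,$$
where $\Phi$ is $C\kappa$-Lipschitz in the means.

Condition each prior on the event of probability $1-o(1)$ given by properties 1 and 2. The distance in property 3 stays below $1/20$. By (2), every node drawn from $\Pi_1$ now has an optimal age at least $c\kappa$ below that of every node drawn from $\Pi_0$. Take $\kappa=C\varepsilon$, so that this difference exceeds $\varepsilon$.

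Draw all nodes independently from $\Pi_0$. We may assign the words of a node to its episodes in the order in which the policy first meets them. Let $D_a$ count the episodes of node $a$ that the policy meets. A selection meets a new episode only if one has started in the last $\ell$ steps and after the previous selection of that node. Given the history, this has probability at most $\ell\kappa$. Hence $\sum_a\mathbb ED_a\le\ell\kappa\,\mathbb E\tau$.

Suppose that $\mathbb E\tau\le Kn_0/(4\ell\kappa)$. Averaging over $a$ gives a node with
$$\mathbb P(\hat a=a)+\mathbb P(D_a>n_0)\le1/K+1/4\le3/4 .$$
So the event $\{\hat a\ne a,\ D_a\le n_0\}$ has probability at least $1/4$. It depends on the word law of $a$ only through its first $n_0$ words. If that law is drawn from $\Pi_1$ instead, the event still has probability at least $1/5>\delta$. But $a$ is then the only acceptable answer, which is a contradiction. ∎

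### C. Case Study: Observed Congestion

We prove (b) with $\ell=2$. Let $D=2\lceil\log_2S\rceil$ and $\mathcal U=\{0,1,4,\dots,D^2\}\cup\{2,3\}$. Define a signed measure on $\mathcal U$ by
$$\sigma(u)\propto\prod_{u'\in\mathcal U\setminus\{u\}}(u-u')^{-1},\qquad\sigma(0)=1 .$$
This is a divided difference, so it annihilates polynomials of degree at most $D+1$. For $1\le i\le D$,
$$|\sigma(i^2)|=\frac{2\,D!^2}{(D-i)!\,(D+i)!}\cdot\frac6{|(i^2-2)(i^2-3)|}\le\frac C{i^4}.$$
Since $\sigma$ annihilates $1$ and $u$, the values $\sigma(2)$ and $\sigma(3)$ are bounded too. Hence $\sum_u(1+u)|\sigma(u)|\le C$. The formula for the divided difference of $1/(1+u)$ gives
$$\sum_u\frac{\sigma(u)}{1+u}=\prod_{u\ne0}\frac u{1+u}\ge c .$$
Normalize the positive and negative parts of $\sigma$ to probability measures $\nu_1$ and $\nu_0$. They share their first $D$ moments, their common mean is $\bar u\le C$, and
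$$\mathbb E_{\nu_0}\frac u{1+u}-\mathbb E_{\nu_1}\frac u{1+u}\ge c. \tag{4}$$

Under $\Pi_j$, draw $u_z\sim\nu_j$ independently for $z\in\mathcal C$, and put $\Sigma=\sum_z(1+u_z)$. Give the words $(z,y^0)$ and $(z,y^1)$ probabilities $1/\Sigma$ and $u_z/\Sigma$. The delays of the resulting node form a Markov chain, so it belongs to the observed model. Moreover,
$$\mathcal V={\rm Var}(W_2)-\frac{h^2}\Sigma\sum_z\frac{u_z}{1+u_z}.$$
Since $u_z\le D^2$ and $S'\ge cS$, Hoeffding's inequality and (4) give properties 1 and 2.

For property 3, draw ${\rm Poi}(t\Sigma)$ words, where $t=1/(20D)$. Given the $u_z$, the word counts are independent, with laws ${\rm Poi}(t)$ and ${\rm Poi}(tu_z)$. Expand the Poisson probabilities in powers of $u$. The first $D$ powers cancel, so for each $z$ the two mixtures are within total variation
$$\frac12\sum_{i>D}\frac{(2tD^2)^i}{i!}\le\frac12\sum_{i>D}(e/10)^i\le2^{-D}.$$
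The total distance is at most $S'2^{-D}=o(1)$. With probability $1-o(1)$, at least $n_0=\lfloor tS'/2\rfloor$ words are drawn. Listing them in random order gives property 3 with $n_0\ge cS/\log S$. Lemma 3 completes the proof. ∎

**Remark 1 (Learning the rule costs more).** Take the words $(z,\chi(z))$, with $z$ uniform on $\mathcal C$ and $\chi:\mathcal C\to\{y^0,y^1\}$ a uniformly random function. After $S'/(4\kappa)$ selections, at least half of the letters $z$ remain unmet on average. At an unmet letter the optimal interval is $3M/2-\chi(z)+O(\kappa)$. A rule $V=v(Y)$ computed from the data misses it by at least $h/4$ with probability at least $1/2$.

Each miss adds $c\kappa/S'$ to the Dinkelbach cost. The excess age is this cost divided by $\mathbb EV$, and the age is at least $\mathbb EV/2$. So the expected excess age is at least $c\kappa$. Learning an $\varepsilon$-optimal rule for one node thus takes $\Omega(S/\varepsilon)$ samples.

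### D. Case Study: Hidden Congestion

We prove (c) with $\ell=7$. The first six letters are independent and uniform on $\mathcal C$, and the last letter is $y^b$. Under $\Pi_0$, the bit $b$ is an independent fair coin. Under $\Pi_1$, draw three independent uniformly random tables $\chi_i:\mathcal C^2\to\mathbb F_2$, and set
$$b=\chi_1(W_1,W_2)+\chi_2(W_3,W_4)+\chi_3(W_5,W_6).$$
A hidden state stores the position, the current letter and the partial sum. So $12S'+3\le S$ states suffice.

Property 1 holds because the tables are nearly balanced with probability $1-o(1)$. Property 2 holds with $\upsilon_0=0$ and $\upsilon_1=h^2/4$.

For property 3, let $E=S'^2$ and $n_0=\lfloor E/10\rfloor$. Given the first six letters of each word, the $n_0$ bits are linear forms in the table entries. If these forms are linearly independent, the bits are exactly uniform, as under $\Pi_0$.

A set of forms can sum to zero only if it has even size $2r$ and its entries pair up within each table. For a fixed set, this has probability at most $((2r-1)!!/E^r)^3\le(r/E)^{3r}$. The probability of a linear dependence is therefore at most
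$$\sum_{1\le r\le n_0/2}\Big(\frac{en_0}{2r}\Big)^{2r}\Big(\frac rE\Big)^{3r}\le\sum_{r\ge1}\Big(\frac{e^2}{8000}\Big)^r<\frac1{100}.$$
Lemma 3 completes the proof. ∎

## VIII. Conclusion

At fixed accuracy and confidence, the number of samples per node is independent of $S$ without waiting. It is of order $S/\log S$ with waiting and observed congestion, and of order $S^2$ with waiting and hidden congestion.

Several gaps remain. Theorem 1(b) needs its condition on $T$. In the hidden model, the price of waiting is determined only up to a factor $\log(1/\varepsilon)$, the confidence terms differ by up to a factor $\min\{K,T\}+\log S$, and our estimator takes exponential time. Finally, we keep the update clock of [1]. If congestion also evolves while the source waits, the objective is different, and we do not treat that case.

## Appendix A: Proof of Lemma 2

We use two facts from approximation theory [22].

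- By Jackson's theorem, a function on $[-1,1]$ with a $1$-Lipschitz derivative is within $C/(D+1)^2$ of a polynomial of degree $D$.
- A polynomial of degree $D$ bounded by $1$ on $[-1,1]$ or on $[0,1]$ has coefficients of total absolute value at most $7^{D+1}$. This follows by expanding it in Chebyshev polynomials.

Throughout, $j$ ranges over powers of two, and $e_j=j\min\{j,d\}$.

### Step 1: Concatenated bursts

Concatenating independent bursts reproduces the i.i.d. sequence of Definition 1. Let $N$ be the total length of $l$ bursts, and put $\nu=\mathbb EN=l/\rho$ and $Z_n=\sum_{i\le n}(B_i-m)$. The event $N\le n$ says that the first $n$ pairs contain at least $l$ flags. Binomial tail bounds therefore give
$$\mathbb P(N\le x\nu)\le\min\{x,(ex)^l\},\qquad\mathbb P(N>4\nu)\le e^{-l/2}. \tag{5}$$
Also $\mathbb EN^2\le2\nu^2$.

For $i\in\mathbb Z$, the event $2^i\nu\le N<2^{i+1}\nu$ has probability at most $2^{1-|i|}$. By the maximal Hoeffding inequality, its intersection with $\{|Z_N|>t\sqrt N\}$ has probability at most $2e^{-t^2/M^2}$. Summing the geometric means of these two bounds over $i$ yields
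$$\mathbb P\big(|Z_N|>t\sqrt N\big)\le Ce^{-t^2/(2M^2)}. \tag{6}$$

The *plug-in statistic* is $N\phi(\bar B)$, where $\bar B$ is the average mark. It differs from $\sum_{i\le N}g(B_i)$ by at most $Z_N^2/(2N)$. By (6), this error is sub-exponential with a constant norm, for every $l$.

### Step 2: A statistic of $j$ bursts

We construct a statistic $h_j$ of $j$ bursts. It equals the average, over a fixed subset of these bursts, of their $g$-sums, plus a remainder $r_j$ with
$$|\mathbb Er_j|\le C/e_j,\qquad\|r_j\|_2\le e^{Cd}/j. \tag{7}$$
For $j\le32$, the plug-in statistic of the first burst suffices.

For $j\ge64$, take three disjoint groups of $l=j/4$ bursts, with total lengths $N_1,N_2,N_3$. Put $u=\min\{l,d\}$ and $D=\lfloor\theta u\rfloor$, where $\theta\le1/60$ is a constant chosen below.

*Group 1 selects a window.* Let $\hat m$ be its average mark and let $\Delta=\sqrt{u/N_1}$. Define
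$$\psi(z)=\Delta^{-2}\big[\phi(\hat m+\Delta z)-\phi(\hat m)-\Delta z\,\phi'(\hat m)\big].$$
This function has a $1$-Lipschitz derivative, and $|\psi(z)|\le z^2/2$. Let $A(z)=\sum_{i\le D}a_iz^i$ be its best approximation of degree $D$ on $[-1,1]$. Then $|A|\le1$ there, so $\sum_i|a_i|\le7^{D+1}$. By (6), the unknown point $x=(m-\hat m)/\Delta$ satisfies
$$\mathbb P(|x|>t)\le Ce^{-ut^2/(2M^2)}. \tag{8}$$

*Group 3 estimates $A(x)$.* For the analysis, extend its marks to an infinite i.i.d. sequence. Cut this sequence into batches of size $b=\lceil N_1/u\rceil$. Let $\xi_i$ be the mean of batch $i$, minus $\hat m$, divided by $\Delta$. Given group 1, the $\xi_i$ are independent, with mean $x$ and variance at most $M^2$. Hence
$$\hat A=\sum_{i\le D}a_i\,\xi_1\cdots\xi_i$$
has conditional mean $A(x)$. Its conditional $L^2$ norm, $|A(x)|$ and $|\psi(x)|$ are all at most
$$\Xi=7^{D+1}(M+|x|)^D+x^2 .$$

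The statistic $\hat A$ is computable from group 3 on the event $\mathcal O=\{N_3\ge Db\}$. Since $N_1\ge u$, we have $Db\le2\theta N_1$. So (5) gives
$$\mathbb P(\mathcal O^c)\le\mathbb P(N_1>4\nu)+\mathbb P(N_3\le8\theta\nu)\le2e^{-l/2}. \tag{9}$$

*Group 2 supplies the weight.* Define
$$h_j=\frac1l\sum_{B\text{ in group 2}}\Big[\phi(\hat m)+\phi'(\hat m)(B-\hat m)+\Delta^2\hat A\,\mathbf 1_{\mathcal O}\Big].$$
Subtract the average $g$-sum of group 2. Writing $Z$ for the centered sum of that group, we get
$$l\,r_j=\big(\phi'(\hat m)-\phi'(m)\big)Z+N_2\Delta^2\big(\hat A\mathbf 1_{\mathcal O}-\psi(x)\big).$$
Group 2 is independent of the other groups, and Wald's identities give $\mathbb EZ=0$ and $\mathbb EZ^2\le M^2\nu$.

Put $\Gamma=\nu\Delta^2=u\nu/N_1$. By (5) and $l\ge16$, we have $\mathbb E\Gamma^4\le Cu^4$. By (8) and $D\le u$, we have $\mathbb E\Xi^4\le C^{D+1}$. Thus
$$\mathbb E[\Gamma^2\Xi^2]\le u^2C^{D+1}, \tag{10}$$
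where $C$ does not depend on $\theta$. Since $|\phi'(\hat m)-\phi'(m)|\le\Delta|x|$, we obtain $\mathbb E(lr_j)^2\le C\,\mathbb E[\Gamma\Xi+\Gamma^2\Xi^2]\le e^{Cd}$. This is the second bound in (7).

For the first bound, write
$$l\,\mathbb Er_j=\mathbb E\big[\Gamma(A(x)-\psi(x))\big]-\mathbb E\big[\Gamma\hat A\mathbf 1_{\mathcal O^c}\big].$$
In the first expectation, the part where $|x|\le1$ is at most $Cu/(\theta u)^2$ by Jackson's theorem. By Cauchy–Schwarz and (8)–(10), everything else is at most $uC^{\theta u+1}e^{-cu}$ in absolute value. For a small enough constant $\theta$, the total is at most $C/u$. This proves (7).

### Step 3: Weights

We construct sequences $\omega_j(i)$, $i\ge0$, whose Poisson averages $\Omega_j(\lambda)=\mathbb E\,\omega_j({\rm Poi}(\lambda))$ satisfy, for $j\ge2$,
$$\omega_j(i)=1\ \text{ for }i<j,\qquad0\le\Omega_j(\lambda)\le\min\Big\{1,\,32\Big(\frac{e_j}{d\lambda}\Big)^2\Big\}. \tag{11}$$
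We set $\omega_1=0$.

For $j>d$, take $\omega_j(i)=\mathbf 1\{i<j\}$. Then (11) follows from Markov's inequality and $\mathbb E[1/((k+1)(k+2))]\le\lambda^{-2}$.

For $2\le j\le d$, put $r=d/j$. The Fejér kernel defines a polynomial $F$ of degree $r-1$ by
$$F(\sin^2t)=\Big(\frac{\sin rt}{r\sin t}\Big)^2.$$
It satisfies $F(0)=1$ and $0\le F(z)\le\min\{1,1/(r^2z)\}$ on $(0,1]$. Let $q(z)=zF(1-z)^2$, and define
$$\Pi(z)=\mathbb P\big({\rm Bin}(2j,q(z))\ge j\big)=\sum_{p=1}^{4d}\pi_pz^p,\qquad\omega_j(i)=\sum_{p=1}^{4d}\pi_p\Big(1-\frac p{4d}\Big)^i .$$
Then $\Omega_j(\lambda)=\Pi(e^{-\lambda/4d})$.

Markov's inequality gives $\Pi\le2q$. Together with $e^{-t}/(1-e^{-t})^2\le t^{-2}$, this gives $\Omega_j(\lambda)\le32j^4/(d\lambda)^2$. As $q(1)=1$, we have $1-\Omega_j(\lambda)=O(\lambda^{j+1})$ when $\lambda\to0$. Comparing power series shows that $\omega_j(i)=1$ for $i\le j$. This proves (11). The coefficient bound also gives
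$$|\omega_j(i)|\le7^{4d+1}e^{-i/4d}. \tag{12}$$

Now define $b_{k,j}=k[\omega_{2j}(k-1)-\omega_j(k-1)]$, with $b_{0,j}=0$. By (11), $b_{k,j}=0$ for $j>k$, and $\sum_jb_{k,j}=k$. Using (12) for $j\le d$ and the explicit form for $j>d$, we get
$$\sum_j|b_{k,j}|/j\le e^{Cd}\quad\text{for every }k. \tag{13}$$
For $k\sim{\rm Poi}(\lambda)$, we have $\mathbb Eb_{k,j}=\lambda[\Omega_{2j}(\lambda)-\Omega_j(\lambda)]$. Since $2\le e_{2j}/e_j\le4$, (11) yields
$$\sum_j\frac{|\mathbb Eb_{k,j}|}{e_j}\le C\lambda\sum_j\min\Big\{\frac1{e_j},\frac{e_j}{(d\lambda)^2}\Big\}\le\frac Cd. \tag{14}$$

### Step 4: The estimator

For $j\le k$, apply $h_j$ to the first $j$ bursts in each of the $k$ cyclic shifts of the list, and let $\bar h_j$ be the average. Every burst then receives the same weight. So $\bar h_j=G/k+\bar r_j$, where $\bar r_j$ is the corresponding average of remainders.

Let $G^\circ=\sum_jb_{k,j}\bar h_j$. Then $G^\circ-G=\sum_jb_{k,j}\bar r_j$. Given $k$, the bursts are i.i.d., so (7), (13) and (14) give
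$$|\mathbb E(G^\circ-G)|\le C/d,\qquad\|G^\circ-G\|_2\le e^{Cd}.$$

Let $G^{\rm pl}$ be the plug-in statistic of all $k$ bursts, equal to $0$ if $k=0$. Define $\hat G$ as $G^{\rm pl}$ plus the difference $G^\circ-G^{\rm pl}$ clipped to $[-H_0,H_0]$. For $H_0=e^{Cd}$ with $C$ large enough,
$$\mathbb E|\hat G-G^\circ|\le\mathbb E(G^\circ-G^{\rm pl})^2/H_0\le1/d .$$
Also $|R|\le H_0+|G^{\rm pl}-G|$, and Step 1 controls the last term. Both claims follow. ∎

## Appendix B: Proof of Proposition 1

*Independent blocks.* We have $\log n\le CL_1$. By (1) and the gaps, the blocks can be coupled with independent stationary blocks, except with probability $n2^{-\lfloor w/T\rfloor}\le\alpha/8$. We work with the independent blocks. We may fix their order by independent uniform labels, so that they form a Poisson process.

Chernoff bounds show that there are at most $2n/w$ blocks and that $N_{\rm tot}\in[n/2,2n]$, except with probability $3e^{-cn/w}\le\alpha/8$. The schedule then fits into $4n$ rounds.

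*Bursts.* The number of blocks that visit $s$ is Poisson. At each visit, record the mark, and raise the flag if the block does not return to $s$. The strong Markov property and the geometric block length show that the bursts satisfy Definition 1, with $m=m_s$. Lemma 2 therefore gives $\hat G_s=G_s+R_s$, with
$$|\mathbb ER_s|\le C/d,\qquad\mathbb Ee^{|R_s|/H}\le2,\qquad H=S^{0.01}.$$

*Linear part.* The sum $\sum_sG_s$ adds up $\phi_{X_t}(m_{X_t})+\phi_{X_t}'(m_{X_t})(B_t-m_{X_t})$ over all rounds in the blocks. This function is bounded by $C$ and has stationary mean $J(\gamma)$. Condition on the block lengths and apply (H) to each block. Except with probability $\alpha/8$,
$$\Big|\sum_sG_s-N_{\rm tot}J(\gamma)\Big|\le C\sqrt{\lceil T/K\rceil N_{\rm tot}\log(1/\alpha)}. \tag{15}$$

*Remainders.* Let $w'=\lceil CwL_1\rceil$, and let $\mathcal E$ be the event that no block is longer than $w'$. Then $\mathbb P(\mathcal E^c)\le\alpha/S^2$. Conditioning on $\mathcal E$ changes $\mathbb ER_s$ by at most $CH/S\le1/d$, and it keeps $\mathbb Ee^{|R_s|/H}\le4$.

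Classify the blocks by the set of states they visit. Given $\mathcal E$, the classes are independent, and each class affects at most $w'$ of the variables $R_s$. Finner's inequality [23] states that if each of a family of independent variables is an argument of at most $w'$ nonnegative functions $F_s$, then
$$\mathbb E\prod_sF_s\le\prod_s\big(\mathbb EF_s^{w'}\big)^{1/w'}.$$
With all expectations conditional on $\mathcal E$, it gives
$$\mathbb E\exp\Big(t\sum_s(R_s-\mathbb ER_s)\Big)\le\exp(CSw't^2H^2)\qquad\text{for }|t|\le\frac c{w'H}.$$
Take $t=\pm c/(w'H^2d)$. Then $|\sum_sR_s|\le CS/d$, except with probability $2\exp(-cS/(w'H^2d^2))$. This is at most $\alpha/8$, because $w'\le CTL_1^2$ and $TL_1^3\le S^{0.92}$.

Combining this with (15) gives
$$|\hat J-J(\gamma)|\le C\sqrt{\frac{\lceil T/K\rceil\log(1/\alpha)}n}+\frac{CS}{n\log S}.$$
The right side is at most $\eta$ for the stated $n$. ∎

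## Appendix C: Proof of Proposition 2

Let $m_t=\mathbb E[Y_{t+1}\mid Y_1^t]$ and $F=\sum_{t=1}^n\phi_\gamma(Y_t,m_t)$. We compare $n\hat J$ with $F$, and then $F$ with $nJ(\gamma)$.

*Prediction error.* Each rounded row has at most $(e(2+1/\eta'))^S$ possible values, and there are $2S$ rows. After normalization, each entry is at least its true value divided by $1+\eta'$. Hence $Q(y_1^{n+1})\ge e^{-\varrho}\,\mathbb P(y_1^{n+1})$ for every path, where
$$\varrho=2(n+1)\eta'+CS^2\log(1/\eta').$$

Let $p_t$ and $q_t$ be the true and mixture laws of $Y_{t+1}$ given $Y_1^t$, and put $A_t=\sum_y\sqrt{p_t(y)q_t(y)}$. The product
$$\prod_{t=0}^nA_t^{-1}\sqrt{q_t(Y_{t+1})/p_t(Y_{t+1})}$$
has mean one. By Markov's inequality, $\sum_t(1-A_t)\le\varrho/2+\log(3/\alpha)$, except with probability $\alpha/3$. Also $(\hat m_t-m_t)^2\le2M^2(1-A_t)$.

Given $Y_1^t$, the mean of term $t$ in (3) is the tangent to $\phi_\gamma(Y_t,\cdot)$ at $\hat m_t$, evaluated at $m_t$. It is therefore within $(\hat m_t-m_t)^2/2$ of $\phi_\gamma(Y_t,m_t)$. By Azuma's inequality, except with total probability $2\alpha/3$,
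$$|n\hat J-F|\le C\Big(\varrho+\log(1/\alpha)+\sqrt{n\log(1/\alpha)}\Big). \tag{16}$$

*Value of the initial state.* When $X_1\sim\pi$, define
$$U_k(\pi)=\mathbb E_\pi\sum_{t=1}^k\phi_\gamma\big(Y_t,\mathbb E_\pi[Y_{t+1}\mid Y_1^t]\big).$$
Let $u_k(s)$ be its value at the point mass on $s$. We claim that
$$0\le U_k(\pi)-\sum_s\pi(s)u_k(s)\le C\log S. \tag{17}$$
Indeed, revealing $X_1$ replaces the predictor $m=\mathbb E_\pi[Y_{t+1}\mid Y_1^t]$ by a variable $m'$ with $\mathbb E_\pi[m'\mid Y_1^t]=m$. By concavity and the Lipschitz derivative, term $t$ decreases by an amount between $0$ and $\mathbb E_\pi(m'-m)^2/2$. By Pinsker's inequality, this is at most $C\,I(X_1;Y_{t+1}\mid Y_1^t)$. These mutual informations sum to at most $\log S$, which proves (17).

*Concentration.* Let $\pi_t$ be the law of $X_{t+1}$ given $Y_1^t$, and put $T_1=T+\lceil\log S\rceil$. For $k>T$, split $u_k$ after $T$ steps and apply (17):
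$$u_k(s)=O(T)+\mathbb E_s\,U_{k-T}(\pi_T)=(P^Tu_{k-T})(s)+O(T_1).$$
By (1), $P^T$ contracts the oscillation of a function by a factor $1/2$. By induction, $u_k$ has oscillation at most $CT_1$ for every $k$. By (17), so does $U_k$.

The Doob martingale of $F$ is
$$\mathbb E[F\mid Y_1^t]=\sum_{i\le t}\phi_\gamma(Y_i,m_i)+U_{n-t}(\pi_t).$$
Given $Y_1^t$, its value $T_1$ steps later lies in an interval of length $CT_1$. Azuma's inequality along multiples of $T_1$ shows that, except with probability $\alpha/3$,
$$|F-\mathbb EF|\le C\sqrt{T_1n\log(1/\alpha)}. \tag{18}$$

*Mean.* We have $\mathbb EF=U_n(\mu)$. We also have $nJ(\gamma)=\mathbb E\,U_n(\tilde\pi)$, where $\tilde\pi$ is the law of $X_1$ given $Y_{-\infty}^0$. Since $\mathbb E\tilde\pi=\mu$, (17) gives $|\mathbb EF-nJ(\gamma)|\le C\log S$. Together with (16) and (18), this proves the proposition. ∎
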